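\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{\textbf{Consistent estimation in the polytomous logistic regression model under arbitrary covariate-dependent misclassification rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators for the polytomous logistic regression model reduce the bias caused by misclassified responses, but do not remove it. This paper determines when it can be removed. Errors follow $r$ confusion matrices, with rates that are arbitrary unknown functions of the covariates, and each unit carries a single label among $K$ categories. For generic parameters and known matrices, all coefficients can be estimated at rate $n^{-1/2}$, with valid Wald-type tests, when $K\geq r+2$. For unknown matrices the intercepts are not identified, yet the slopes can be estimated uniformly consistently when $K\geq 2r+2$. Neither threshold can be lowered. The minimax rate for the slopes is exactly $n^{-1/(2r+2)}$ if $r=1$ or $K>4r$, and locally in the matrices in the remaining cases. For $r=1$, the same estimator is $\sqrt n$-consistent at every fixed distribution. The total error rate is assumed to be below a constant. For sufficiently spread designs, with $r=1$ or $K>4r$, any constant below $1/2$ will do.
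\end{abstract}

\section{Introduction}

The polytomous logistic regression model (PLRM) is the standard way of relating an unordered categorical response to explanatory variables. In medical records, surveys and annotated data, this response is sometimes wrong. The chance of an error usually changes from one unit to another, because some cases are harder to classify than others. Misclassification is then called differential, or instance-dependent.

Robust alternatives to maximum likelihood for the PLRM were proposed by Castilla et al.\ (2018), Miron et al.\ (2022) and Castilla (2024); see Hung et al.\ (2018) for the binary case. Castilla (2024), which is our starting point, develops estimators and Wald-type tests based on the R\'enyi pseudodistance (RP). It observes that influence functions cannot explain robustness to misclassification, and supports that robustness by experiments. The RP estimators remain biased, however. We ask whether any procedure can be consistent, and any test keep its level, when nothing is known about how the error rates vary.

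For constant error rates, the binary model was studied by Hausman et al.\ (1998). Its identifiability was characterized by Duan et al.\ (2021), who leave both the multiclass and the differential cases open. Zhang et al.\ (2026) treat several classes with a constant confusion matrix. For covariate-dependent errors, the available results use a covariate that does not affect the errors (Lewbel, 2000) or several measurements per unit (Liu et al., 2023; Egami and Shin, 2026), or give bounds only (Molinari, 2008). When errors preserve the ranking of the categories, the method of Manski (1975) recovers the coefficients up to scale. The closest model to ours is that of Xia et al.\ (2020), in which the confusion matrix of a unit is a mixture of a few fixed matrices. Their method derives the mixing weights from a representation of the covariates, and learns the matrices from anchor points, that is, units whose true category is certain.

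In this article the mixing weights are arbitrary measurable functions, and none of these sources of extra information is needed. What decides whether the errors can be corrected is the number of categories. Generically, $r$ known confusion matrices require $r+2$ categories and $r$ unknown ones require $2r+2$, much as an error costs twice an erasure in coding theory. To our knowledge, these thresholds and the minimax rate $n^{-1/(2r+2)}$ are new.

Section \ref{sec:model} describes the model. Section \ref{sec:est} defines a minimum distance estimator and gives its rates, and Section \ref{sec:wald} deals with tests. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:half} treats error rates up to one half. Limitations are discussed in Section \ref{sec:final}. The proofs are in the appendices.

\section{Model formulation \label{sec:model}}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$. The covariate $x\in\R^k$ has an unknown distribution $G$, and $y$ is one of the unit vectors $e_1,\dots,e_K$ of $\R^K$. The true category follows the PLRM, with probability vector
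\[
\pi(x;\beta)=\frac{z(x;\beta)}{\one^Tz(x;\beta)},\qquad z_j(x;\beta)=\exp(b_j+s_j^Tx),\qquad b_K=0,\ s_K=0 .
\]
The parameter $\beta=(b,s)$ consists of the intercepts $b$ and the slopes $s$, which are the log odds ratios.

\subsection{Misclassification with arbitrary rates}

A \emph{pattern} is a $K\times K$ matrix whose columns are probability vectors. Its $(l,j)$ entry is the probability that category $j$ is recorded as $l$. Let $M=(M_1,\dots,M_r)$ be $r\geq1$ patterns, put $Q_h=M_h-I$, and fix $\beps\in(0,1/2)$. We call a vector $\eps\in\R^r$, and the matrix $T=I+\sum_h\eps_hQ_h$, \emph{admissible} if $\eps_h\geq0$ and $\sum_h\eps_h\leq\beps$.

A unit with covariate $x$ is recorded through $M_h$ with probability $\eps_h(x)$, and correctly otherwise. Thus
\begin{equation}\label{eq:model}
q(x):=\E(y\mid x)=T(x)\,\pi(x;\beta),\qquad T(x)=I+\sum_{h=1}^r\eps_h(x)Q_h .
\end{equation}
Here $\eps(\cdot)$ is \emph{any} measurable function with admissible values. The full parameter is $\theta=(\beta,M,\eps(\cdot))$, with $\beta$ and $M$ in given compact sets $\Theta$ and $\MM$. The patterns are known when $\MM$ is a single point. Unless stated otherwise, we assume the following.
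\begin{itemize}
\item[(A1)] $G$ has a density and finite second moments, and its support contains an open ball $B$.
\item[(A2)] For every $\beta\in\Theta$, the sums $s_{j_1}+\dots+s_{j_{2r+2}}$ are different for different multisets $\{j_1,\dots,j_{2r+2}\}$.
\end{itemize}
Assumption (A2) excludes finitely many proper linear subspaces. It always holds when $s_1,\dots,s_K$ are affinely independent. The support of $G$ may be bounded, so that no unit is close to being an anchor point.

\subsection{Conditions on the patterns}

The exterior product $v_1\wedge\dots\wedge v_m$ is the vector of maximal minors of the matrix $(v_1,\dots,v_m)$. It is zero exactly when the vectors are linearly dependent. Write
\[
\omega_M(z)=z\wedge Q_1z\wedge\dots\wedge Q_rz,\qquad U_M(z)=\mathrm{span}\{z,Q_1z,\dots,Q_rz\}.
\]
We will use two conditions, the second of which implies the first.
\begin{itemize}
\item[(C1)] The undirected graph on $\{1,\dots,K\}$ that joins $i$ and $j$ whenever $\omega_M(e_i)\wedge e_j\neq0$ is connected.
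\item[(C2)] $\omega_M(e_i)\wedge\omega_M(e_j)\neq0$ for all $i\neq j$.
\end{itemize}
We regard $M$ as a point in the affine space of $r$-tuples of matrices with unit column sums. ``Interior'' refers to this space, and ``generic'' means outside a proper algebraic subset of it. Modulo $e_i$ and $e_j$, the vectors $Q_he_i$ and $Q_he_j$ vary freely in a space of dimension $K-2$. Hence (C1) is generic when $K\geq r+2$, and (C2) is generic when $K\geq2r+2$.

For $r=1$, (C1) says that $K\geq3$ and that at least two categories receive errors. Indeed, if $i$ sends errors to $l$, then $i$ is joined to all the other categories except perhaps $l$, while a sole receiver is isolated. Condition (C2) says that any two categories spread their errors over the remaining ones in different proportions.

\begin{example}\label{ex:RP}\normalfont
The simulations of Castilla (2024) have $K=3$ and $r=1$, and $M_1$ exchanges the first and third categories. The two random contamination schemes applied there to the Diabetes data are cyclic permutations. All three patterns satisfy (C1).

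The RP estimating function with tuning parameter $\alpha\geq0$ is, up to a positive factor and the deletion of redundant entries,
\[
\Big(\pi^{\alpha}\circ y-\frac{y^T\pi^{\alpha}}{\one^T\pi^{1+\alpha}}\,\pi^{1+\alpha}\Big)\otimes\binom{1}{x},
\]
where powers and the product $\circ$ act entrywise. This is linear in $y$ and vanishes only for $y$ proportional to $\pi$. Take $\eps=\beps$ on a small ball around a point of $B$ where $Q_1\pi\neq0$, and $\eps=0$ elsewhere. The function then has nonzero mean at the true $\beta$. So no value of $\alpha$ gives Fisher consistency in model (\ref{eq:model}).
\end{example}

\section{Minimum distance estimation \label{sec:est}}

We let each observation have its own error rates, and measure the residuals with a kernel, as in Bierens (1982) and in the related estimator of Dom\'inguez and Lobato (2004).

\begin{definition}
Let $\kappa(x,x')=\exp(-\|x-x'\|_1)$ and
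\[
D_n^2(\beta,M)=\min_{T_1,\dots,T_n}\ \frac1{n^2}\sum_{i,i'=1}^n\kappa(x_i,x_{i'})\,\big(y_i-T_i\pi(x_i;\beta)\big)^T\big(y_{i'}-T_{i'}\pi(x_{i'};\beta)\big),
\]
where the $T_i$ are admissible for $M$. The minimum distance estimator $(\widehat\beta,\widehat M)$, with $\widehat\beta=(\widehat b,\widehat s)$, is a measurable minimizer of $D_n$ over $\Theta\times\MM$.
\end{definition}

The inner minimization is a convex quadratic program in $nr$ variables. In what follows, $\eps_0$, $c$ and $C$ are positive constants. They may depend on $\Theta$, $\MM$ and $G$, and the last two also on $\beps$. They never depend on $n$ or on $\eps(\cdot)$.

\subsection{Known patterns}

\begin{theorem}\label{th:known}
Let $\MM=\{M\}$, where $M$ satisfies (C1). There is $\eps_0>0$ such that, for $\beps\leq\eps_0$,
\[
\sup_\theta\ \E_\theta\|\widehat\beta-\beta\|\leq Cn^{-1/2}.
\]
\end{theorem}

\subsection{Unknown patterns}

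The next result is the main one of the paper.

\begin{theorem}\label{th:unknown}
Let $K\geq2r+2$. There is a proper algebraic set $\ZZ$, depending only on $K$ and $r$, with the following property. For every compact $\MM$ disjoint from $\ZZ$ there is $\eps_0>0$ such that, for $\beps\leq\eps_0$:
\begin{itemize}
\item[(a)] The slopes are identified, and $\sup_\theta\E_\theta\|\widehat s-s\|\leq Cn^{-1/2^{r+2}}$.
\item[(b)] If $r=1$, or $K>4r$, or $\MM$ lies in a sufficiently small neighbourhood of a point outside $\ZZ$, then
\[
\sup_\theta\ \E_\theta\|\widehat s-s\|\leq Cn^{-1/(2r+2)}.
\]
\end{itemize}
For $r=1$, $\ZZ$ is the set where (C2) fails.
\end{theorem}

The idea is that $q(x)$ belongs to $U_M(z(x;\beta))$ whatever the rates are. We eliminate the rates by working modulo this space, in the spirit of the functional differencing of Bonhomme (2012). Two parameter values can then be confused only if their spaces meet at every $x$, that is, only if
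\[
\omega_M(z(x;\beta))\wedge\omega_{M'}(z(x;\beta'))=0 .
\]
The left side is a finite sum of exponentials in $x$, whose frequencies depend on the slopes alone. In case (b) we show that its size is at least $c\|s-s'\|^{r+1}$ for nearby slopes, however the patterns and the intercepts are chosen.

\subsection{A single unknown pattern}

For $r=1$ the uniform rate is $n^{-1/4}$, but this slow rate is due to very light contamination. A substantial amount of error reveals the pattern and restores the parametric rate.

\begin{theorem}\label{th:single}
Let $r=1$, $K\geq4$, and let every $M\in\MM$ satisfy (C2). There is $\eps_0>0$ such that the following hold for $\beps\leq\eps_0$.
\begin{itemize}
\item[(a)] If $G\{x\in B:\eps(x)\geq\nu\}\geq p$ for some $\nu,p>0$, then $\E_\theta\|\widehat s-s\|\leq C_p/(\nu\sqrt n)$, where $C_p$ does not depend on $\nu$ or $\theta$.
\item[(b)] If $\eps=0$ $G$-almost everywhere on $B$, then $\E_\theta\|\widehat\beta-\beta\|\leq C/\sqrt n$.
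\end{itemize}
In particular, $\widehat s$ is $\sqrt n$-consistent for every fixed $\theta$.
\end{theorem}

A similar gap between pointwise and uniform rates occurs in finite mixtures, where it also comes from nearly coinciding components (Heinrich and Kahn, 2018).

\section{Wald-type tests for linear hypotheses \label{sec:wald}}

Consider $H_0:L\beta=l$, where $L$ has full row rank $\ell$. Suppose first that $M$ is known. Let $f_N(x)$ be the vector of monomials of degree at most $N$, multiplied by $e^{-\|x\|^2}$. The function
\[
\xi(x,y;\beta)=f_N(x)\otimes\big(y\wedge\omega_M(\pi(x;\beta))\big)
\]
has mean zero at the true $\beta$, for all rate functions.

\begin{definition}
Let $\bar\xi$, $\widehat\Gamma$ and $\widehat\Omega$ be the sample means of $\xi$, $\partial\xi/\partial\beta^T$ and $\xi\xi^T$ at $\widehat\beta$. Put $\widehat A=(\widehat\Gamma^T\widehat\Gamma)^{-1}\widehat\Gamma^T$, $\widetilde\beta=\widehat\beta-\widehat A\bar\xi$ and $\widehat V=\widehat A\widehat\Omega\widehat A^T$. The Wald-type statistic is
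\[
W_n=n(L\widetilde\beta-l)^T(L\widehat VL^T)^{-1}(L\widetilde\beta-l).
\]
\end{definition}

\begin{theorem}\label{th:wald}
Under the conditions of Theorem \ref{th:known}, the following holds for every sufficiently large fixed $N$. Along any sequence of values of $\theta$, the vector $\sqrt n\,\widehat V^{-1/2}(\widetilde\beta-\beta)$ converges in law to a standard normal vector. Hence $W_n$ converges in law to $\chi^2_\ell$ under $H_0$, uniformly over all rate functions.
\end{theorem}

For unknown patterns, one may reject $H_0$ when no point of the following set satisfies it.

\begin{proposition}\label{pr:conf}
For every $n$ and every $\theta$, the set
\[
\Big\{\beta'\in\Theta:\ \min_{M'\in\MM}\sqrt n\,D_n(\beta',M')\leq1+\sqrt{\log(1/\tau)}\Big\}
\]
contains $\beta$ with probability at least $1-\tau$. This needs none of (A1), (A2), (C1), (C2). Under the conditions of Theorems \ref{th:known}--\ref{th:single}, their bounds also hold for the largest error over this set, with constants depending on $\tau$.
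\end{proposition}

\section{Lower bounds \label{sec:lower}}

\begin{theorem}\label{th:lower}
Let $\Theta$ have nonempty interior, and let $\beps\in(0,1/2)$ be arbitrary.
\begin{itemize}
\item[(a)] If $\MM$ has nonempty interior and $G$ has bounded support, then every estimator $\check s$ satisfies
\[
\sup_\theta\ \E_\theta\|\check s-s\|\geq cn^{-1/(2r+2)} .
\]
\item[(b)] If $\MM$ has nonempty interior, then the intercepts are not identified, for any $K\geq2$ and any $G$.
\item[(c)] Suppose that $K\leq2r+1$ and $\MM$ has nonempty interior, or that $K\leq r+1$ and $\MM=\{M\}$ with $M$ generic. Then there is a ball such that the slopes are not identified when $G$ is uniform on it.
\end{itemize}
\end{theorem}

By (a), the rate in Theorem \ref{th:unknown}(b) is minimax. The rate functions used in its proof are analytic, so smoothness assumptions would not improve it. By (c), $r+2$ and $2r+2$ are the smallest numbers of categories that work, for generic patterns, under all designs satisfying (A1). In particular, two categories are not enough even for one known pattern.

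\section{Error rates up to one half \label{sec:half}}

The restriction $\beps\leq\eps_0$ can be removed when the covariates are sufficiently spread.

\begin{theorem}\label{th:half}
Let $s_1,\dots,s_K$ be affinely independent for every $\beta\in\Theta$, and let $\beps<1/2$ be arbitrary. There is $R=R(\Theta,\MM,\beps)$ such that, if $B$ contains the ball of radius $R$ around the origin, the condition $\beps\leq\eps_0$ can be dropped
\begin{itemize}
\item[(a)] from Theorems \ref{th:known} and \ref{th:wald}, when $r=1$ or (C2) holds;
\item[(b)] from Theorem \ref{th:unknown}, when $r=1$ or $K>4r$, and from Theorem \ref{th:single}.
\end{itemize}
\end{theorem}

The simulation design of Castilla (2024) has normal covariates and the affinely independent slopes $(-0.9,0.1)$, $(-1.2,0.8)$ and $(0,0)$. In that design, once the pattern is specified, $W_n$ has the correct asymptotic level for every rate function bounded by, say, $0.49$.

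\section{Final remarks \label{sec:final}}

The categories of a polytomous response provide redundancy that a binary response lacks. We have shown that this redundancy is enough to remove the effect of arbitrarily varying error rates, and have found how many categories are needed.

The results have limitations. They rely on the logistic form, on continuous covariates and on (A2). The constants $\eps_0$, $R$, $N$ and $C$ come from compactness and are not explicit. The outer minimization of $D_n$ is not convex, and we make no claim about its cost or about performance in small samples. When $r\geq2$ and $2r+2\leq K\leq4r$, identification is proved for all generic patterns, but the exact exponent is proved only locally in the patterns.

\appendix

\section{Proof of results}

Primes indicate quantities computed from a second pair $(\beta',M')\in\Theta\times\MM$. Let $S(x)=\{T\pi(x;\beta):T\text{ admissible}\}$. This is a compact convex subset of $U_M(z(x))$ that contains $q(x)$.

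\subsection{Reduction to a population inequality \label{app:red}}

Let $\Phi$ be the set of functions $\phi:\R^k\to\R^K$ that vanish outside $B$ and have $\|\phi\|_{C^k}\leq1$. Define
\[
\psi=\phi(x)^Ty-\max_{v\in S'(x)}\phi(x)^Tv,\qquad H=H_\theta(\beta',M')=\sup_{\phi\in\Phi}\E_\theta\psi\ \geq0 .
\]
The reproducing kernel Hilbert space of $\kappa$ has squared norm $2^{-k}\sum_{a\in\{0,1\}^k}\int(\partial^a f)^2$, so $\Phi$ is bounded in it, coordinate by coordinate. For admissible $T_i$, the sample mean of $\psi$ is at most $n^{-1}\sum_i\phi(x_i)^T(y_i-T_i\pi'(x_i))$. By the Cauchy--Schwarz inequality it is therefore at most $CD_n(\beta',M')$. Hence
\begin{equation}\label{eq:HD}
H_\theta(\beta',M')\leq CD_n(\beta',M')+Z_n ,
\end{equation}
where $Z_n$ is the supremum over $(\phi,\beta',M')$ of the absolute difference between the sample mean of $\psi$ and its expectation.

The functions $\psi$ are bounded, and Lipschitz in $(\phi,\beta',M')$ for the supremum norm. Their $\delta$-entropy in that norm is $O(1/\delta)$, and so $\E_\theta Z_n\leq C/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.2). Choosing $T_i=T(x_i)$ gives
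\[
D_n(\widehat\beta,\widehat M)\leq D_n(\beta,M)\leq d_n:=\Big\|\frac1n\sum_i\kappa(x_i,\cdot)\big(y_i-q(x_i)\big)\Big\|,
\]
and $\E(d_n^2\mid x_1,\dots,x_n)\leq1/n$. Therefore
\begin{equation}\label{eq:EH}
\E_\theta H_\theta(\widehat\beta,\widehat M)\leq C/\sqrt n .
\end{equation}
It remains to bound $H$ from below. We use two facts.
\begin{itemize}
\item[(H1)] If $\phi$ vanishes outside $B$ and $\phi(x)\perp U_{M'}(z'(x))$ for all $x$, then $\int\phi^Tq\,dG\leq\|\phi\|_{C^k}H$.
\item[(H2)] If $S(x_0)\cap S'(x_0)=\emptyset$ for some $x_0\in B$, then $H\geq c$ on a neighbourhood of $(\beta,M,\beta',M')$, for all rate functions.
\end{itemize}
The first is immediate. For the second, take $\phi$ to be a strictly separating vector times a nonnegative bump function supported near $x_0$.

\subsection{Proof of Theorem \ref{th:known} \label{app:known}}

By (\ref{eq:EH}), it suffices to prove
\begin{equation}\label{eq:known}
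\|\beta-\beta'\|\leq CH_\theta(\beta',M).
\end{equation}
For later use, we do so uniformly for $M'=M$ in any compact set on which (C1) holds.

Write $\beta-\beta'=\|\beta-\beta'\|u$ with $\|u\|=1$, the direction $u$ being arbitrary if $\beta=\beta'$. Let $u(x)\in\R^K$ be the vector of linear predictors with coefficients $u$, so that $u_K(x)=0$. With $\Delta(\pi)=\mathrm{diag}(\pi)-\pi\pi^T$, put
\[
g(x)=\int_0^1\Delta\big(\pi(x;\beta'+t(\beta-\beta'))\big)u(x)\,dt,\qquad\text{so that}\quad\pi-\pi'=\|\beta-\beta'\|\,g .
\]
The quadruples $(M,\beta,\beta',u)$ form a compact set. Call one \emph{degenerate on $B$} if, for every $x\in B$, we have $S(x)\cap S'(x)\neq\emptyset$ and $Tg(x)\wedge\omega_M(\pi'(x))=0$ for some admissible $T$. This property is preserved under limits of the quadruple and of $\beps$.

\emph{Step 1: if no quadruple is degenerate, then (\ref{eq:known}) holds.} It is enough to prove the inequality near each quadruple. If $S(x_0)\cap S'(x_0)=\emptyset$ for some $x_0\in B$, use (H2). Otherwise there is $x_0\in B$ with $Tg(x_0)\wedge\omega_M(\pi'(x_0))\neq0$ for all admissible $T$. Then $U_M(\pi'(x_0))$ has dimension $r+1$ and misses the compact convex set $\{Tg(x_0)\}$. So some vector $v$ orthogonal to it has $v^TTg(x_0)>0$ for all admissible $T$.

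Let $\phi(x)$ be the projection of $v$ on $U_M(\pi'(x))^\perp$, times a bump function $\chi_0\geq0$ supported near $x_0$. It is smooth, uniformly for nearby quadruples. Since $T(x)\pi'\in U_M(\pi')$,
\[
\phi^Tq=\phi^TT(x)(\pi-\pi')\geq c\,\chi_0\,\|\beta-\beta'\| ,
\]
and (H1) gives (\ref{eq:known}).

\emph{Step 2: no quadruple is degenerate for small $\beps$.} By compactness we only need to consider $\beps=0$. Degeneracy then means that $\beta=\beta'$ and
\[
(u(x)\circ z)\wedge z\wedge Q_1z\wedge\dots\wedge Q_rz=0\quad\text{on }B,\qquad z=z(x;\beta).
\]
The left side is a sum of monomials of degree $r+2$ in $z$, with coefficients affine in $x$. By (A2), which implies the same property for shorter sums, these monomials are exponentials with different frequencies. Every coefficient is therefore zero. As $(u\circ z)\wedge z=\sum_{i<j}(u_i-u_j)z_iz_j\,e_i\wedge e_j$, the coefficient of $z_i^{r+1}z_j$ is
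\[
\pm\big(u_i(x)-u_j(x)\big)\,\omega_M(e_i)\wedge e_j .
\]
By (C1), all the $u_j(x)$ equal $u_K(x)=0$. This contradicts $\|u\|=1$. \hfill$\square$

\subsection{Exponential sums}

Fix a smooth function $\chi$ that is positive on $B$ and zero elsewhere. For a function $f$, put $\|f\|^2=\int\chi|f|^2dG$.

\begin{lemma}\label{le:exp}
Consider scalar or vector sums $f(x)=\sum_{l=1}^{N}c_le^{\lambda_l^Tx}$ with $N$ and the $\|\lambda_l\|$ bounded. The following hold, with constants independent of the $c_l$ and $\lambda_l$.
\begin{itemize}
\item[(i)] $\|f\|_{C^m(B)}\leq C_m\|f\|$ for every $m$.
\item[(ii)] $\|f_1f_2\|\geq c\|f_1\|\|f_2\|$ for two such sums, one of them scalar.
\item[(iii)] $\int_A\chi|f|^2dG\geq c_p\|f\|^2$ whenever $A\subset B$ and $G(A)\geq p>0$.
\item[(iv)] Let $f_0$ be the sum of some of the terms of $f$. Suppose that, for a unit vector $v$, the numbers $v^T\lambda_l$ of these terms are at distance at least $c_0>0$ from those of the other terms. Then $\|f_0\|\leq C(c_0)\|f\|$.
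\item[(v)] $|c_1|\prod_{l\neq1}\|\lambda_1-\lambda_l\|\leq C\|f\|$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} In each variable, $f$ solves a monic linear differential equation of order $N$ with bounded constant coefficients. A solution of such a system is real analytic and is determined by its jet $(\partial^af(0):a\in\{0,\dots,N-1\}^k)$. It depends continuously on the jet and on the coefficients, locally uniformly with all derivatives. So the solutions with a jet of length one form a compact family of nonzero analytic functions. The zero set of each is $G$-null. Hence $\|f\|$, $\|f_1f_2\|$ and $\inf_A\int_A\chi|f|^2dG$ are continuous and positive on this family, and (i)--(iii) follow by homogeneity.

For (iv), let $p_0$ and $p_1$ be the monic polynomials whose roots are the two groups of numbers $v^T\lambda_l$. Their resultant is bounded away from zero, so $a_0p_0+a_1p_1=1$ for polynomials $a_0,a_1$ of bounded degree and coefficients. Then $f_0=(a_1p_1)(v^T\nabla)f$, and (i) applies.

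For (v), we may assume that $\lambda_l\neq\lambda_1$ for $l\neq1$. Apply $\prod_{l\neq1}v_l^T(\nabla-\lambda_l)$ to $f$, where $v_l$ is the unit vector along $\lambda_1-\lambda_l$, and use (i). \hfill$\square$

\subsection{Proof of Theorem \ref{th:unknown} \label{app:unknown}}

Let $\ZZ$ be as in Lemma \ref{le:generic} of Appendix \ref{app:generic}. Expand
\[
F(z,z')=\omega_M(z)\wedge\omega_{M'}(z')=\sum_{|m|=|m'|=r+1}c_{m,m'}\,z^mz'^{m'},
\]
and write $F(x)=F(z(x),z'(x))$ and $\delta=s'-s$.

\emph{Step 1: $\|F\|\leq CH$.} Define $\phi$ by
\begin{equation}\label{eq:phi}
\phi(x)^Tv=\chi(x)\,(\one^Tz)\,\big\langle v\wedge Q_1z\wedge\dots\wedge Q_rz\wedge\omega_{M'}(z'),\ F(x)\big\rangle,\qquad v\in\R^K .
\end{equation}
Then $\phi(x)\perp U_{M'}(z')$. Since $q-\pi$ is a combination of the $Q_hz$, we have $\phi^Tq=\phi^T\pi=\chi|F|^2$ for all rate functions. Also $\|\phi\|_{C^k}\leq C\|F\|$ by Lemma \ref{le:exp}(i). So (H1) gives $\|F\|^2\leq C\|F\|H$.

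\emph{Step 2: separation of frequencies.} Let $F_\mu$ be the sum of the terms of $F(x)$ with $m+m'=\mu$. Such a term has frequency $\sum_l\mu_ls_l+\sum_lm'_l\delta_l$. By (A2) and compactness, for each $\beta\in\Theta$ there is a unit vector $v$ for which the numbers $v^T\sum_l\mu_ls_l$ are separated by a constant depending only on $\Theta$. Hence there is $\rho>0$, depending only on $\Theta$, such that Lemma \ref{le:exp}(iv) gives
\begin{equation}\label{eq:cluster}
\|F_\mu\|\leq C\|F\|\qquad\text{for all }\mu,\text{ whenever }\|\delta\|\leq\rho .
\end{equation}

\emph{Step 3: nearby slopes, case (b).} Join $i$ and $j$ if some $c_{m,m'}$ with $m$ and $m'$ supported on $\{i,j\}$ is nonzero. This graph is connected. For $r=1$ or $K>4r$, this is Lemma \ref{le:generic}(ii). If $\MM$ is close to a point satisfying (C2), then $F(e_i,e_j)\neq0$ for all $i\neq j$ by continuity. By compactness of $\MM\times\MM$, the graph stays connected if we require $|c_{m,m'}|\geq c$.

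Take such a coefficient for the edge $\{i,j\}$, and let $\mu=m+m'$. The sum $F_\mu$ has at most $r+2$ terms. Their frequencies differ by nonzero integer multiples of $\delta_i-\delta_j$. By Lemma \ref{le:exp}(v) and (\ref{eq:cluster}), $\|\delta_i-\delta_j\|^{r+1}\leq C\|F\|$. Since the graph is connected and $\delta_K=0$,
\begin{equation}\label{eq:unknown}
\|s-s'\|^{r+1}\leq CH\qquad\text{when }\|\delta\|\leq\rho .
\end{equation}

\emph{Step 4: nearby slopes, case (a).} We may assume that $r\geq2$ and $\delta\neq0$. In some coordinate of $\R^k$, the points $\delta_1,\dots,\delta_K$ fall in two nonempty groups lying on opposite sides of a gap of length at least $c\|\delta\|$. Let $A$ be the larger group, so that $|A|\geq r+1$, and take $j\notin A$. By Lemma \ref{le:generic}(i) and compactness, $|c_{m,m'}|\geq c$ for $m'=(r+1)e_j$ and some $m$ supported on $A$.

The sum $F_{m+m'}$ has $\prod_l(m_l+1)\leq2^{r+1}$ terms. The frequency of any other term $(\tilde m,\tilde m')$ differs from that of $(m,m')$ by $\sum_{l\in A}\tilde m'_l(\delta_l-\delta_j)$, whose length is at least $c\|\delta\|$. As in Step 3, we obtain (\ref{eq:unknown}) with exponent $2^{r+1}$.

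\emph{Step 5: distant slopes.} Call $(\beta,M,\beta',M')$ \emph{confounded on $B$} if $\|\delta\|\geq\rho$ and $S(x)\cap S'(x)\neq\emptyset$ for all $x\in B$. This is impossible for $\beps=0$, and so, by compactness, for $\beps\leq\eps_0$. By (H2) and compactness, $H\geq c$ whenever $\|\delta\|\geq\rho$. The inequalities of Steps 3 and 4 therefore hold for all $\delta$. Now use (\ref{eq:EH}) and Jensen's inequality. \hfill$\square$

\subsection{Proof of Theorem \ref{th:single}}

In case (b), $H_\theta$ does not depend on $M$. We may thus take $M=M'$ and apply (\ref{eq:known}).

In case (a) we show that $\|\delta\|\leq CH/\nu$, with constants that may depend on $p$. By Step 5 above, we may assume that $\|\delta\|\leq\rho$. Put $t=\|\beta-\beta'\|$ and drop the index $h$. Write $Q=\gamma Q'+E$, with $E$ orthogonal to $Q'$. We claim that
\begin{equation}\label{eq:three}
t\|\delta\|\leq C\|F\|,\qquad\|F\|\leq CH(t+\|E\|),\qquad\nu\|E\|\leq C(t+H).
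\end{equation}
These give $t\|\delta\|\leq CH(t+H)/\nu$, which proves the result if $t>H$. If $t\leq H$, it follows from $\|\delta\|\leq t$.

\emph{First inequality.} For $z,z'$ supported on $\{i,j\}$,
\begin{equation}\label{eq:edge}
F(z,z')=-f\sum_{l,m\in\{i,j\}}z_lz'_mA_{lm},\qquad f=z_iz'_j-z_jz'_i,\quad A_{lm}=e_i\wedge e_j\wedge Qe_l\wedge Q'e_m .
\end{equation}
Modulo $e_i$ and $e_j$, the vectors $Qe_i$ and $Qe_j$ are independent and $Q'e_j$ is nonzero. Hence
\begin{equation}\label{eq:A}
|A_{ij}|+|A_{jj}|>0,
\end{equation}
with a uniform lower bound on $\MM\times\MM$. By (\ref{eq:edge}),
\[
F_{2e_i+2e_j}=-f\,(z_iz'_jA_{ij}+z_jz'_iA_{ji}),\qquad F_{e_i+3e_j}=-f\,z_jz'_jA_{jj} .
\]
Let $t_{ij}$ be the distance between the $i$th and $j$th blocks of $\beta'-\beta$, and let $d_{ij}=\|\delta_i-\delta_j\|$. The ratio $z_iz'_j/(z_jz'_i)$ is the exponential of an affine function whose coefficient vector has length $t_{ij}$, so $\|f\|\geq ct_{ij}$. Lemma \ref{le:exp}(ii),(v) and (\ref{eq:cluster}) now give $t_{ij}d_{ij}\leq C\|F\|$ for all pairs.

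Let $(i,j)$ maximize $d_{ij}$, and let $t^*$ be the largest of the $t_{lm}$. Some $l$ has $t_{il}\geq t^*/2$. If $t_{ij}\geq t^*/4$, use the pair $(i,j)$. Otherwise $t_{jl}\geq t^*/4$, and one of $d_{il}$, $d_{jl}$ is at least $d_{ij}/2$; use that pair. In both cases $t\|\delta\|\leq C\|F\|$.

\emph{Second inequality.} The function (\ref{eq:phi}) contains the factor
\[
Qz\wedge\omega_{M'}(z')=\big(\gamma Q'(z-z')+Ez\big)\wedge\omega_{M'}(z').
\]
So $\|\phi\|_{C^k}\leq C(t+\|E\|)\|F\|$, and we conclude as in Step 1 of Appendix \ref{app:unknown}.

\emph{Third inequality.} Let $P(x)=Qz'\wedge\omega_{M'}(z')=Ez'\wedge\omega_{M'}(z')$, and define $\phi^Tv=\chi\langle v\wedge\omega_{M'}(z'),P\rangle$. From $q=\pi'+\eps Q\pi'+T(\pi-\pi')$ we get
\[
\phi^Tq\geq\chi\,\big(c\,\eps|P|^2-Ct|P|\big).
\]
By (H1) and Lemma \ref{le:exp}(i),(iii), $\nu\|P\|\leq C(t+H)$. It remains to show that $\|E\|\leq C\|P\|$.

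By (A2) and compactness, it is enough to check that $E=0$ when $Ez\wedge z\wedge Q'z$ is the zero polynomial. Take $z=e_i$. As the columns of $E$ and $Q'$ sum to zero, $Ee_i=\gamma_iQ'e_i$ for some $\gamma_i$. Take $z=e_i+e_j$. By (C2), $\gamma_i=\gamma_j$. So $E$ is a multiple of $Q'$, and hence zero. This proves (\ref{eq:three}). \hfill$\square$

\subsection{Proof of Theorem \ref{th:wald} and Proposition \ref{pr:conf}}

Let $\Gamma=\E_\theta\,\partial\xi/\partial\beta^T$. Differentiating the identity $T\pi\wedge\omega_M(\pi)=0$ in the direction $u$, with $T$ fixed, gives
\[
\Gamma u=-\int f_N(x)\otimes\big(T(x)\Delta(\pi)u(x)\wedge\omega_M(\pi)\big)\,dG .
\]
We claim that $\|\Gamma u\|\geq c$ for all $\theta$ and all unit vectors $u$, once $N$ is large. Increasing $N$ only adds rows to $\Gamma$. So if the claim fails, there are $\theta_N$ and $u_N$ with $\|\Gamma u_N\|\leq1/N$ for every $N$. Along a subsequence, $\beta_N\to\beta$, $u_N\to u$, and the rate functions converge weakly$^*$ in $L^\infty(G)$ to an admissible limit.

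The integrand is affine in the rates. Therefore all moments of the limiting measure $e^{-\|x\|^2}\big(T\Delta(\pi)u\wedge\omega_M(\pi)\big)dG$ vanish. Its Fourier transform is entire, so the measure is zero. Thus the condition defining degeneracy of $(M,\beta,\beta,u)$ holds on a dense subset of $B$, and by closedness on all of $B$. This contradicts Appendix \ref{app:known}.

The function $\xi$ and its first two derivatives in $\beta$ are uniformly bounded. A Taylor expansion and Theorem \ref{th:known} give, uniformly in $\theta$,
\[
\sqrt n(\widetilde\beta-\beta)=\frac1{\sqrt n}\sum_i\iota(x_i,y_i)+o_p(1),\qquad\iota=-(\Gamma^T\Gamma)^{-1}\Gamma^T\xi,
\]
and $\widehat V=V+o_p(1)$ with $V=\E_\theta\iota\iota^T$. Let $\sigma$ be the score for $\beta$ with the rates held fixed, so that $\|\sigma\|\leq C(1+\|x\|)$. Differentiating $\E_\theta\xi=0$ yields $\E_\theta\iota\sigma^T=I$. By the Cauchy--Schwarz inequality, the eigenvalues of $V$ are bounded away from zero. Since $\iota$ is bounded, Lindeberg's theorem proves Theorem \ref{th:wald}.

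For Proposition \ref{pr:conf}, condition on the covariates. Changing one $y_i$ changes $d_n$ by at most $\sqrt2/n$. The bounded differences inequality gives $\Pr(\sqrt n\,d_n>1+a)\leq e^{-a^2}$, which proves the coverage. By (\ref{eq:HD}), each $\beta'$ in the set has $H_\theta(\beta',M')\leq C_\tau/\sqrt n+Z_n$ for some $M'$. The error bounds follow as for $\widehat\beta$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}

Fix an interior point $\beta$ of $\Theta$. Let $a(x)$ be an affine function that is nonnegative and bounded on the support of $G$. Obtain $\beta'$ by adding $t\,a(x)$ to the first linear predictor, with $t>0$ small. With $J=e_1\one^T-I$,
\[
\pi'=(I+\eta J)\pi,\qquad\eta(x)=\frac{(e^{ta}-1)\pi_1}{1+(e^{ta}-1)\pi_1}\in[0,Ct].
\]

(a) Take $a(x)$ to be the first coordinate of $x$ plus a constant, so that $\|s-s'\|=t$. Let $M'$ be interior to $\MM$. Put $Q'_0=I$ and
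\[
Q_h=Q'_h+\gamma\,Q'_{h-1}J,\qquad\eps_h(x)=\eps'_h(x)=(\eta(x)/\gamma)^h,\qquad h=1,\dots,r .
\]
The columns of $Q_h$ sum to zero, so $M\in\MM$ for a small fixed $\gamma>0$. The rates are admissible for small $t$. Multiplying out,
\[
q'=\Big(\sum_{h=0}^r(\eta/\gamma)^hQ'_h\Big)(I+\eta J)\pi=q+\gamma\,(\eta/\gamma)^{r+1}Q'_rJ\pi .
\]
The entries of $q$ and $q'$ are bounded away from zero on the support. Hence the Kullback--Leibler divergence between the two samples is at most $Cnt^{2r+2}$. Take $t=cn^{-1/(2r+2)}$ and apply Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2).

(b) Take $a=1$ and $D=\mathrm{diag}(e^t,1,\dots,1)$, so that $\pi'=(1-\eta)D\pi$. Let $M^\circ$ be interior to $\MM$. Keep its patterns for $h\geq2$, with zero rates, and set
\[
Q_1=Q_1^\circ+\gamma J,\quad\eps_1=\eta/\gamma,\qquad Q'_1=Q_1^\circ D^{-1},\quad\eps'_1=\eps_1/(1-\eta).
\]
These choices are allowed if first $\gamma$ and then $t$ are small. Both $q$ and $q'$ equal $\pi'+\eps_1Q_1^\circ\pi$, although $b'_1=b_1+t$.

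(c) Let $\eps_*=\beps/(2r)$ and $p=\pi(0;\beta)$. In the first case let $M^\circ$ be interior to $\MM$. As $2r\geq K-1$, there are $v_h,v'_h\in\one^\perp$, arbitrarily close to $Q_h^\circ p$, that together span $\one^\perp$. Put
\[
p'=p+\eps_*\sum_h(v_h-v'_h),\quad Q_h=Q_h^\circ+(v_h-Q_h^\circ p)\one^T,\quad Q'_h=Q_h^\circ+(v'_h-Q_h^\circ p')\one^T .
\]
Then $Q_hp=v_h$ and $Q'_hp'=v'_h$. In the second case, the $Q_hp$ span $\one^\perp$ for generic $M$, and we put $M'=M$ and $p'=p$.

In both cases choose $\beta'\in\Theta$ with $\pi(0;\beta')=p'$ and $s'\neq s$. Consider the linear system
\[
\sum_h\eps_hQ_h\pi(x)-\sum_h\eps'_hQ'_h\pi'(x)=\pi'(x)-\pi(x)\qquad\text{in }\one^\perp .
\]
At $x=0$ it has full rank and is solved by $\eps_h=\eps'_h=\eps_*$. So it has a continuous admissible solution on a ball around the origin, and $q=q'$ on that ball. \hfill$\square$

\subsection{Proof of Theorem \ref{th:half}}

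The condition $\beps\leq\eps_0$ was used only to exclude degenerate and confounded quadruples. By compactness it suffices to exclude them with $B$ replaced by $\R^k$. So suppose that $S(x)\cap S'(x)\neq\emptyset$ for all $x\in\R^k$.

We first show that $s'=\lambda s$ for some $\lambda>0$. Every $v\in S(x)$ satisfies $(1-\beps)\pi_i\leq v_i\leq(1-\beps)\pi_i+\beps$. Hence $|\pi_i-\pi'_i|\leq\beps/(1-\beps)<1$, and there is no ray along which one of $\pi_i,\pi'_i$ tends to one and the other to zero. It follows that the cones $C_i=\{v:v^Ts_i=\max_lv^Ts_l\}$ are the same for $s$ and $s'$. By affine independence, $C_i\cap C_j$ spans $(s_i-s_j)^\perp$. So $s'_i-s'_j=\lambda_{ij}(s_i-s_j)$ with $\lambda_{ij}>0$. As $s_K=s'_K=0$ and the other $s_i$ are linearly independent, all the $\lambda_{ij}$ are equal.

(b) Now $z'=w\circ z^\lambda$ for a fixed positive vector $w$, and $z(x)$ takes every positive value up to scale. Since $U_M(z)$ and $U_{M'}(z')$ share a nonzero vector, $F(z,w\circ z^\lambda)=0$ for all positive $z$. Lemma \ref{le:generic}(iii) gives $\lambda=1$. So there is no confounded quadruple. The degenerate quadruples relevant to Theorem \ref{th:single}(b) are excluded next.

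(a) Let $(M,\beta,\beta',u)$ be degenerate on $\R^k$, and let $\{i,j\}$ be an edge of the graph in (C1). We claim that, for all $p'$ in some open interval of the segment $[e_i,e_j]$,
\begin{equation}\label{eq:trans}
T(e_i-e_j)\wedge\omega_M(p')\neq0\qquad\text{for every admissible }T .
\end{equation}
Under (C2) this holds on the whole segment. Indeed, with $Q_0=I$, the $2r+2$ vectors $Q_hp'$ and $Q_h(e_i-e_j)$, $0\leq h\leq r$, are independent.

For $r=1$, let $\Sigma(v)$ be the sum of the coordinates of $v$ outside $\{i,j\}$. Order $i$ and $j$ so that $\Sigma(Qe_i)\geq\Sigma(Qe_j)$. As $\{i,j\}$ is an edge, $\Sigma(Qe_i)>0$. So for $p'$ near $e_i$ we have $\Sigma(Qp')>0$ and $(Qp')_i<0$. If (\ref{eq:trans}) failed, summing coordinates would give $T(e_i-e_j)=\gamma Qp'$ for some $\gamma$. Applying $\Sigma$ gives $\gamma\geq0$. But the $i$th coordinate on the left is at least $1-2\beps>0$, which gives $\gamma<0$. The claim follows.

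Choose $v$ with $v^Ts_i=v^Ts_j>v^Ts_l$ for all other $l$. Along $x=x_0+tv$, as $t\to\infty$, the vectors $\pi$ and $\pi'$ converge exponentially fast to points $p$ and $p'$ of $[e_i,e_j]$. Suppose that $u_i(x_0)\neq u_j(x_0)$. Then the direction of $g(x)$ tends to that of $\pm(e_i-e_j)$. For $\beta\neq\beta'$, this is because $p\neq p'$. For $\beta=\beta'$, it follows from $g=\sum_{l<m}\pi_l\pi_m(u_l-u_m)(e_l-e_m)$. Degeneracy then makes (\ref{eq:trans}) fail at $p'$.

Thus $u_i=u_j$ on the nonempty open set of $x_0$ for which $p'$ lies in the interval of the claim, and hence everywhere. By (C1), $u=0$, a contradiction. \hfill$\square$

\section{Study of generic patterns \label{app:generic}}

\begin{lemma}\label{le:generic}
Let $K\geq2r+2$. There is a proper algebraic set $\ZZ$, outside which (C2) holds, such that for all $M,M'\notin\ZZ$ the polynomial $F(z,z')=\omega_M(z)\wedge\omega_{M'}(z')$ has the following properties.
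\begin{itemize}
\item[(i)] If $r\geq2$, $|A|\geq r+1$ and $j\notin A$, then $F(z,e_j)\neq0$ for some $z$ supported on $A$.
\item[(ii)] If $r=1$ or $K>4r$, the graph joining $i$ and $j$ when $F(z,z')\neq0$ for some $z,z'$ supported on $\{i,j\}$ is connected.
\item[(iii)] If $r=1$ or $K>4r$, and $F(z,w\circ z^\lambda)=0$ for all positive $z$, where $w$ is a positive vector and $\lambda>0$, then $\lambda=1$.
\end{itemize}
For $r=1$, $\ZZ$ is the set where (C2) fails.
\end{lemma}

\noindent\emph{Proof for $r=1$.} Part (ii) follows from (\ref{eq:edge}) and (\ref{eq:A}), which use only (C2). For (iii), suppose that $\lambda\neq1$. By continuity we may take $z=e_i+te_j$ with $t>0$. The factor $f$ in (\ref{eq:edge}) vanishes for only one $t$. The functions $1,t,t^\lambda,t^{1+\lambda}$ are linearly independent, so all the $A_{lm}$ vanish. This contradicts (\ref{eq:A}).

\medskip
\noindent\emph{Proof for $r\geq2$.} We count dimensions over $\CC$; the real points of a proper complex algebraic set form a proper real one. The set $\ZZ$ is the union of the set where (C2) fails and of the finitely many sets excluded below.

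\emph{Step 1: spaces of singular matrices.} Let $N\geq r+1$. Consider the tuples $(X_1,\dots,X_{r+1})$ of $N\times(r+1)$ matrices all of whose linear combinations have rank at most $r$. We show that they form a variety of codimension at least $rN+1$.

Each irreducible component is invariant under invertible linear changes of the tuple. So, on a dense open part of it, $X_1$ has the largest rank $d\leq r$ among all combinations. This places $X_1$ in a set of codimension at least one. Given $X_1$, each of the other $r$ matrices lies in the algebraic cone
\[
\{X:\ \mathrm{rank}(X_1+tX)\leq d\text{ for all }t\}.
\]
It suffices to find an $N$-dimensional subspace that meets this cone only at zero.

In suitable bases, $X_1=\sum_{l\leq d}E_{ll}$, where the $E_{lm}$ are the matrix units. For $a\in\CC^N$ take
\[
X=\sum_{l\leq d}a_l\,(E_{ll}+E_{l,d+1}+E_{d+1,l})+\sum_{l>d}a_lE_{l,d+1} .
\]
If $X$ is in the cone, the Schur complement of the leading $d\times d$ block of $X_1+tX$ vanishes for small $t$. Its entries include $ta_l$ for $l>d+1$, and $ta_{d+1}-t^2\sum_{l\leq d}a_l^2/(1+ta_l)$. So $a_l=0$ for $l>d$, and $\sum_{l\leq d}a_l^m=0$ for all $m\geq2$. Hence $a=0$.

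\emph{Step 2: part (i).} We may take $|A|=r+1$. Let $V=\CC^K/\CC e_j$ and $N=K-r-1$. Consider arrays $(v_{ih})$ of vectors in $V$, with $i\in A$ and $0\leq h\leq r$. Call an array \emph{bad} if, modulo some $r$-dimensional subspace of $V$, the $r+1$ vectors $\sum_iz_iv_{ih}$ are dependent for every $z$.

For a given subspace this has codimension at least $rN+1$, by Step 1. The subspaces form a Grassmannian of dimension $rN$. So the bad arrays form a proper algebraic set, which is invariant under $GL(V)$. Hence some array with independent $v_{i0}$ is not bad, and we can move it so that $v_{i0}=e_i$. Its other vectors can be written as $v_{ih}=Q_he_i$ modulo $e_j$, with zero column sums.

The tuples $M$ that give a bad array therefore form a proper algebraic set, which we exclude. By (C2), $U_{M'}(e_j)$ has dimension $r$ modulo $e_j$. This proves (i).

\emph{Step 3: common transversals.} From now on let $K>4r$. Fix independent vectors $z^1,\dots,z^{2r+2}\in\CC^K$ with $\one^Tz^l\neq0$. For an $(r+1)$-dimensional subspace $W$, let $\omega_W$ be the exterior product of a basis. We show that, for generic $M$, no $W$ satisfies $\omega_M(z^l)\wedge\omega_W=0$ for all $l$.

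The subspaces containing exactly $p\leq r+1$ of the $z^l$ form a family of dimension at most $(r+1-p)(K-r-1)$. If $z^l\notin W$, the $r$ vectors $Q_hz^l$ vary freely in $\CC^K/(W+\CC z^l)$, independently for different $l$. This quotient has dimension $K-r-2$, so their dependence has codimension $K-2r-1$. Since $2(K-2r-1)>K-r-1$,
\[
(2r+2-p)(K-2r-1)>(r+1-p)(K-r-1).
\]
So the tuples $M$ that admit such a $W$ lie in a proper algebraic set.

We exclude this set for every choice of $2r+2$ unit vectors. We also exclude it for the vectors $z^l=\one+(\zeta-1)e_l$, $l\leq2r+2$, for each root of unity $\zeta\neq1$ of order at most $r+1$. These vectors are independent and have nonzero sums, because $\zeta-1$ and $K+\zeta-1$ are nonzero.

\emph{Step 4: part (ii).} Take $W=U_{M'}(e_j)$. By Step 3, $F(e_i,e_j)=0$ for at most $2r+1$ indices $i$, one of which is $j$. So every vertex has at least $K-2r-1\geq(K-1)/2$ neighbours, and the graph is connected.

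\emph{Step 5: part (iii).} Suppose that $\lambda\neq1$. Exchanging $M$ and $M'$ if necessary, let $\lambda>1$. By (ii), $F$ is not the zero polynomial, so two of the exponents $m+\lambda m'$ must coincide. Hence $\lambda=a/b$ in lowest terms, with $2\leq a\leq r+1$. Then $F(t^b,w\circ t^a)=0$ is a polynomial identity in $t\in\CC^K$.

Multiplying $t_l$ by $e^{2\pi\mathrm{i}/a}$ leaves $t^a$ unchanged, and multiplies $t_l^b$ by $\zeta=e^{2\pi\mathrm{i}b/a}\neq1$. With $z^l=\one+(\zeta-1)e_l$, we obtain
\[
\omega_M(t^b\circ z^l)\wedge\omega_{M'}(w\circ t^a)=0\qquad\text{for all }l\text{ and }t .
\]
Let $t\to\one$ through points where $\omega_{M'}(w\circ t^a)\neq0$, which are dense. Let $W$ be a limit point of the spaces $U_{M'}(w\circ t^a)$ in the Grassmannian. Then $\omega_M(z^l)\wedge\omega_W=0$ for all $l$, which contradicts Step 3. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

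Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics}, 20, 105--134.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.

Castilla, E. (2024). A new robust approach for the polytomous logistic regression model based on R\'enyi's pseudodistances. arXiv:2402.02867.

Castilla, E., Ghosh, A., Mart\'in, N. and Pardo, L. (2018). New robust statistical procedures for the polytomous logistic regression models. \emph{Biometrics}, 74, 1282--1291.

Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica}, 72, 1601--1615.

Duan, R., Ning, Y., Shi, J., Carroll, R. J., Cai, T. and Chen, Y. (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.

Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: identification via multiple imperfect measurements. arXiv:2608.18294.

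Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{Journal of Econometrics}, 87, 239--269.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.

Hung, H., Jou, Z.-Y. and Huang, S.-Y. (2018). Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics}, 74, 145--154.

Lewbel, A. (2000). Identification of the binary choice model with misclassification. \emph{Econometric Theory}, 16, 603--609.

Liu, Y., Cheng, H. and Zhang, K. (2023). Identifiability of label noise transition matrix. \emph{International Conference on Machine Learning}. arXiv:2202.02016.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics}, 3, 205--228.

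Miron, J., Poilane, B. and Cantoni, E. (2022). Robust polytomous logistic regression. \emph{Computational Statistics \& Data Analysis}, 176, 107564.

Molinari, F. (2008). Partial identification of probability distributions with misclassified data. \emph{Journal of Econometrics}, 144, 81--117.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xia, X., Liu, T., Han, B., Wang, N., Gong, M., Liu, H., Niu, G., Tao, D. and Sugiyama, M. (2020). Part-dependent label noise: towards instance-dependent label noise. \emph{Advances in Neural Information Processing Systems}, 33. arXiv:2006.07836.

Zhang, Q., Tian, Q. and Li, P. (2026). Neyman--Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

\endgroup
\end{document}
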